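# The Price of Multi-Touch Credit in Differentially Private Ad Conversion Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Delaney et al. (PoPETs 2024) showed that uniform, U-shaped and time-decay attribution have unbounded sensitivity when each impression's contribution is capped after attribution. We determine how much any other rule can improve on them. Consider impression-level privacy, at most $p$ impressions per user and advertiser, an unrestricted number of conversions, and a contribution bound $r\ge2$. Among all deterministic rules that give the middle half of each path a share $\theta\le 1/2$ of the credit, the least sensitivity is

$$\Theta\left(r\Bigl(1+\theta\log p+\sqrt{\tfrac{\log p}{\log(2+1/(\theta^2\log p))}}\Bigr)\right).$$

The lower bound allows arbitrary dependence on metadata and on timestamps, which range over the positive integers. The upper bound comes from a new position-based rule. We also determine exactly which position-based rules are valid under post-attribution capping, for both adjacency relations where this was left undetermined.

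## 1 Introduction

An ad conversion measurement system divides the credit for a conversion, such as a purchase, among the ad impressions that preceded it. It then releases noisy statistics of these credits. To guarantee differential privacy (DP) [5], the system caps the credit held by each privacy unit. Capping *after* attribution is attractive because a unit is charged only for credit that it receives.

Delaney et al. [4] found that such a cap need not bound the sensitivity. Deleting one impression changes the credits of the others, and each of those has its own cap. They call a configuration *valid* if its sensitivity is at most a constant times the cap. Under impression-level privacy, first-touch and last-touch attribution are valid, while the three multi-touch rules that they examine are not.

This leaves open whether those three rules are merely poor choices. Advertisers use multi-touch attribution to reward ads in the middle of a user's path, and a rule designed with privacy in mind might do so at no cost. We show that under impression-level post-attribution capping, no deterministic rule gives the middle a constant share at bounded sensitivity. We also find the optimal trade-off up to a constant factor.

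## 2 Motivation, Setup & Contributions

### 2.1 Ad Conversion Measurement System

We use the model of [4]. Each impression has a timestamp, a user, an advertiser, a publisher and metadata. Each conversion has a timestamp, a user, an advertiser and metadata. Timestamps range over the positive integers, and the number of conversions is unrestricted.

The *path* of a conversion lists, in time order, the earlier impressions with the same user and advertiser. An *attribution rule* is a deterministic function that maps a conversion and its path of length $m\ge1$ to a probability vector of $m$ credits. It may use every attribute of these $m+1$ events.

**Definition 1 (Middle Share).** A rule has *middle share* $\theta$ if, on every path whose length $m$ is divisible by $4$, impressions $m/4+1,\dots,3m/4$ together receive credit at least $\theta$.

Uniform attribution (UNI) has middle share $1/2$, and the usual 40–20–40 U-shaped rule has middle share $1/10$.

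### 2.2 Valid Configurations

Under the *impression* relation, adjacent datasets differ in one impression. Under the *user × publisher × advertiser* relation, they differ in the impressions of one such triple. The privacy unit is also the *scope* of the contribution bound $r$, a positive integer.

*Post-attribution enforcement* [4, Algorithm 1] processes conversions in time order. Each scope starts with a remaining bound of $r$. A credit that fits in the remaining bound of its scope is kept and subtracted from it. Any other credit is dropped entirely. The kept credits form a vector indexed by (impression, conversion) pairs, called the *attributed dataset*.

A configuration is *valid* if there is a constant $C_0$ such that, for all $r$, adjacent datasets yield attributed datasets within $\ell_1$-distance $C_0r$. For the impression relation we use a quantitative version.

**Definition 2 (Normalized Sensitivity).** For a given rule, $\sigma(p,r)$ is $1/r$ times the supremum of this distance over adjacent datasets with at most $p$ impressions per user and advertiser.

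### 2.3 Our Contributions

Logarithms are to base $2$ unless stated otherwise. Put

$$\Phi(p,\theta)=1+\theta\log p+\sqrt{\frac{\log p}{\log\bigl(2+1/(\theta^2\log p)\bigr)}}.$$

*The optimal trade-off.* For $r\ge2$ and $\theta\le1/2$, the least $\sigma(p,r)$ among rules with middle share $\theta$ is $\Theta(\Phi(p,\theta))$ (Theorem 1). This has three consequences.

- For constant $\theta$, no rule improves on UNI by more than a constant factor.
- For $\theta=1/\sqrt{\log p}$, the optimum is $\Theta(\sqrt{\log p})$. Simply moving credit from UNI to the first touch gives $\Omega(\log p)$, however small $\theta$ is (Remark 1).
- Bounded sensitivity is possible exactly when $\theta\le p^{-\Omega(1)}$.

*Classification.* A rule is *positional* (POS) if its credit vector depends only on the path length. Table 5 of [4] marks POS with "±" for the two relations above, meaning that it contains both valid and invalid rules. We give a necessary and sufficient condition in each case (Theorems 2 and 3).

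| Adjacency | Rules | Delaney et al. [4] | This work |
|---|---|---|---|
| Impression | Best rule with middle share $\theta\le\frac12$ | not studied | $\Theta(\Phi(p,\theta))$ |
| Impression | UNI | $\Omega(\log p)$ | $\Theta(\log p)$ |
| Impression | Exponential time decay | $\Omega(\log p)$ | $\Theta(p)$ |
| Impression | POS | ± | exact criterion |
| User × Pub × Adv | POS | ± | $O(1)$ or $\Theta(P)$, with exact criterion |

*Table 1: Sensitivity divided by $r$ under post-attribution enforcement. The bounds in the last column hold for every $r\ge2$. Here $P$ is the number of publishers.*

### 2.4 Additional Related Work

The closest work is [4]. Our lower bounds build on two of its examples. One deletes the first impression of a path interleaved with batches of conversions. The other deletes a publisher whose impressions are interleaved with those of many others.

Other work optimizes queries on attributed data [1, 3], studies user-level streaming release [13], or manages privacy budgets on devices [11, 12]. Jain, Smith and Wagaman [8] analyze the stability of online degree capping in graphs. To our knowledge, no earlier work bounds post-attribution sensitivity over all attribution rules.

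Dynamic fair division [6, 7] maintains approximately proportional shares with few changes, and we borrow from it the idea of rounding shares to geometric levels. That literature counts changes over time within one run, whereas we compare two capped runs. Our reduction to positional rules is the Ramsey argument behind spreading models [2].

*Organization.* Sections 3 and 4 develop the tools. Section 5 states the results and proves Theorem 1, and Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 3 Preliminaries

### 3.1 Positions and Lags

A positional rule gives credit $v_m(j)$ to position $j$ on a path of length $m$. The *lag* of this position is $\ell=m-j+1$, so the last touch has lag $1$. We write $u_m(\ell)=v_m(m-\ell+1)$.

For $a,b\ge0$, let $\rho(a,b)=|a-b|/\max(a,b)$, with $\rho(0,0)=0$. For positive arguments $\rho(a,b)=1-e^{-|\ln a-\ln b|}$, and $\rho$ is a metric on $[0,\infty)$. We use two facts:

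- If $\rho(a,b)\le1/2$, then $a\le2b$.
- If $\sum_m\rho(a_m,a_{m+1})<\infty$, then $a_m$ is eventually zero or converges to a positive limit.

### 3.2 Positional Limits

Fix a user, an advertiser, a publisher and all metadata, so that impressions and conversions are specified by their timestamps.

**Lemma 1.** *Every rule has a* positional limit*: a positional rule $v$ with the following property. For all $p$ and $\eta>0$ there is an infinite set $H$ of timestamps such that any conversion and path of length $m\le p$, with distinct timestamps in $H$, receive credits within $\eta$ of $v_m$ in each coordinate.*

*Proof.* Ramsey's theorem [10] says that every finite coloring of the $k$-subsets of an infinite set is constant on the $k$-subsets of some infinite subset. View an $(m+1)$-set of timestamps as a path followed by a conversion. Color it by the cell of a grid of side $1/n$ that contains its credit vector. We obtain infinite sets $H_1\supseteq H_2\supseteq\cdots$ with $H_n$ monochromatic for all $m\le n$.

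For fixed $m$, the sets of credit vectors arising from $H_n$ are nested, and their diameters tend to zero. Let $v_m$ be the unique point common to their closures. ∎

The limit inherits the middle share of the rule. A positional rule is its own limit.

## 4 Contribution Bound Enforcement

### 4.1 Lower Bounding the Sensitivity

Call an enforcement procedure *conservative* if it leaves the credit of a pair $(i,c)$ unchanged whenever the scope of $i$ has been offered at most $r$ in total by $c$ and all earlier conversions. Post-attribution enforcement is conservative.

Throughout this subsection, fix a rule with positional limit $v$, a conservative procedure and $r\ge2$. Suppose that $\sigma=\sigma(p,r)$ is finite. A dataset with one impression and $r$ conversions shows that $\sigma\ge1$.

Consider $p$ impressions, and delete the one in position $x$. *Phase* $m$ is the period during which exactly $m$ of the original impressions have occurred. For $j\ne x$ and $m\ge\max(j,x)$, the credits of impression $j$ under $v$ before and after the deletion are

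$$a_{m,j}=v_m(j),\qquad b_{m,j}=\begin{cases}v_{m-1}(j)&j<x,\\ v_{m-1}(j-1)&j>x.\end{cases}$$

A *schedule* assigns a finite duration $\nu_m\ge0$ to each phase $x\le m\le p$ and a cutoff time to each $j\ne x$. Let $\nu_{m,j}$ be the length of the part of phase $m$ that precedes the cutoff of $j$. The *load* of $j$ is $\sum_m\nu_{m,j}\max(a_{m,j},b_{m,j})$. The *gain* of the schedule is $\sum_{j,m}\nu_{m,j}|a_{m,j}-b_{m,j}|$.

**Lemma 2.** *A schedule in which every load is at most $1$ has gain at most $8\sigma$.*

*Proof.* Let $\nu=\sum_m\nu_m$, and take $H$ from Lemma 1 for some $0<\eta<1/\nu$. Generate conversions during phases $x,\dots,p$ by a Poisson process of rate $r/4$. Give all events increasing timestamps from $H$. This defines a random pair of adjacent datasets.

Condition on a conversion $c$ at a given time in phase $m$, before the cutoff of $j$. By the Mecke formula [9, Chapter 4], the other conversions still form the same Poisson process. For each earlier conversion, take the larger of the two credits that it offers to $j$. The expected sum of these credits is at most $(r/4)(1+\eta\nu)$. By Markov's inequality, the sum is at most $r/2$ with probability at least $(1-\eta\nu)/2$.

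Since $c$ itself offers at most $1\le r/2$, in that event its credit to $j$ is unchanged in both datasets. The pair $(j,c)$ then contributes at least $|a_{m,j}-b_{m,j}|-2\eta$ to the distance. Taking expectations gives

$$r\sigma\ge\frac r4\cdot\frac{1-\eta\nu}{2}\sum_{j,m}\nu_{m,j}\bigl(|a_{m,j}-b_{m,j}|-2\eta\bigr).$$

Now let $\eta\to0$. ∎

**Lemma 3.** *For all $1=m_0<m_1<\dots<m_t\le p$ and all $m\le p$,*

$$\sum_{s=1}^t\ \sum_{\ell=1}^{m_s-m_{s-1}}\rho\bigl(u_{m_s}(\ell),u_{m_s-1}(\ell)\bigr)\le8\sigma,\tag{1}$$

$$\sum_{\ell=1}^{m-1}\rho\bigl(u_m(\ell),u_m(\ell+1)\bigr)\le16\sigma.\tag{2}$$

*Proof.* For (1), take $x=1$. Give the phases $m_s$ long durations and all other phases duration zero. For $j\in(m_{s-1},m_s]$, put the cutoff $1/\max(a_{m_s,j},b_{m_s,j})$ time units into phase $m_s$. If both credits vanish, or if $j>m_t$, put it at the start of the schedule. Every load is at most $1$, and the gain is the left side of (1).

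The same choice of cutoffs with $x=m$ and the single phase $m$ gives $\sum_{\ell<m}\rho(u_m(\ell+1),u_{m-1}(\ell))\le8\sigma$. Combining this with (1) for $t=1$, $m_1=m$ gives (2) by the triangle inequality. ∎

### 4.2 Upper Bounding the Sensitivity

**Lemma 4.** *Suppose that in two runs of post-attribution enforcement, an impression starts with the same remaining bound $R$ and is offered credits $a_c\le b_c$ for $c=1,2,\dots$. Call $c$* early *if $b_1+\dots+b_c\le R$. Then the kept credits are within $\ell_1$-distance*

$$2\sum_{c\text{ early}}(b_c-a_c)+2\max_cb_c.$$

*Proof.* Both runs keep all early credits, which contribute $\delta=\sum_{c\text{ early}}(b_c-a_c)$. Let $\tau$ be the first conversion that is not early, if there is one. Just before $\tau$, the two remaining bounds are less than $b_\tau$ and $b_\tau+\delta$. These bound everything that is kept afterwards. ∎

## 5 Classification Results

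### 5.1 Arbitrary Rules and Impression Adjacency

**Theorem 1.** *Let $p\ge2$ and $0<\theta\le1/2$.*

*(a) For every rule with middle share $\theta$, every conservative enforcement procedure and every $r\ge2$, we have $\sigma(p,r)=\Omega(\Phi(p,\theta))$.*

*(b) There is a positional rule, depending on $p$ and $\theta$, that gives every impression on every path of length $m$ credit at least $2\theta/m$ and has $\sigma(p,r)=O(\Phi(p,\theta))$ for every $r\ge1$ under post-attribution enforcement.*

*The implied constants are absolute.*

The rule in (b) has middle share $\theta$. So guaranteeing a share to every single impression costs only a constant factor more than guaranteeing one to the middle as a whole.

The lower bound also limits mechanisms other than Laplace noise.

**Corollary 1.** *Fix a rule with middle share $\theta\le1/2$, post-attribution enforcement with $r\ge2$, and $0<\varepsilon\le1$. There is a set of (impression, conversion) pairs whose total kept credit is hard to estimate in the following sense. Every mechanism that is $\varepsilon$-DP for the impression relation has error $\Omega(r\Phi(p,\theta)/\varepsilon)$, with probability at least $1/4$, on some dataset with at most $p$ impressions per user and advertiser.*

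For the rule in Theorem 1(b), the Laplace mechanism matches this bound on such datasets.

### 5.2 Positional Rules

Given $K$, let $z_j=(v_j(j),v_{j+1}(j),\dots,v_{j+K-1}(j))$ list the credits of position $j$ at lags $1,\dots,K$. Call $j\ge2$ an *$r$-crossing* if, for some $n\in\mathbb Z_{\ge0}^K$, exactly one of $n\cdot z_j$ and $n\cdot z_{j-1}$ exceeds $r$. Let $X_r$ be the number of $r$-crossings.

**Theorem 2.** *A positional rule is valid for the impression relation under post-attribution enforcement if and only if, for some $K\ge1$:*

*(i) $v_m(j)=0$ whenever $K<j\le m-K$;*

*(ii) $\sum_{m>\ell}\rho(u_m(\ell),u_{m-1}(\ell))<\infty$ for each $\ell\le K$;*

*(iii) $\sup_r X_r/r<\infty$.*

*If the enforcement instead truncates each credit to the remaining bound, then (i) and (ii) alone characterize validity.*

In words, a valid rule credits only the first $K$ and last $K$ impressions, and its credits to the last $K$ settle down. The credits to the first $K$ are otherwise unrestricted. Condition (iii) is arithmetic, as the next example shows.

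**Example 1.** Let $\alpha\in(0,1)$ be irrational and let $s>1$. On paths of length $m\ge2$, give

$$w_m=\alpha+(-1)^m\min(\alpha,1-\alpha)\,m^{-s}$$

to the last touch and the rest to the first. This rule is valid for the impression relation under post-attribution enforcement if and only if $\inf_{r,n\ge1}n^s|\alpha-r/n|>0$.

For $s=2$, this is the classical condition that $\alpha$ have bounded partial quotients. So the rule is valid for $\alpha=1/\sqrt2$ and invalid for $\alpha=1/e$. For $\alpha=1/\pi$, it is valid exactly if the continued fraction of $\pi$ has bounded entries.

**Theorem 3.** *A positional rule is valid for the user × publisher × advertiser relation under post-attribution enforcement if and only if there is a $K$ with $v_m(j)=0$ for all $j>K$. Otherwise, for all $P\ge3$ and $r\ge1$, its sensitivity on datasets with $P$ publishers and any number of impressions lies between $(P-2)r/4$ and $2Pr$.*

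### 5.3 Intuition and Proof Overview

Deleting an *earlier* impression changes an impression's position but not its lag. Deleting a *later* one changes its lag but not its position. Our rule uses both facts.

- **The construction.** Credits decay with the lag through about $q$ geometric levels, so deleting a later impression costs $O(q)$. The rule moves to lower levels only at sparse positions, so deleting an earlier impression costs $O((\log p)/q)$. Each level in use takes about $\theta$ of the credit, which forces $q=O(1/\theta)$. Balancing these costs gives $\sqrt{\log p}$ and $\theta\log p$. Coarser levels give the logarithm in the denominator of $\Phi$.
- **The lower bound.** We divide the $\log p$ scales of path length into $O(\sigma)$ epochs. By Lemma 2, in some epoch the rule cannot withdraw the credit that it has placed at each scale of lags. All of this credit is then present on a single path. It sums to at most $1$, and (2) limits how often it can change with the lag. These two constraints give the two terms of $\Phi$.

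### 5.4 Selected Proofs

Write $L=\log p$ and $y=1/(\theta^2L)$.

**Proof of Theorem 1(a).** Let $\sigma=\sigma(p,r)\ge1$, which we may assume is finite, and pass to the positional limit. Set

$$T=\lceil448\sigma\rceil,\qquad N=\lfloor(\log_3p)/T\rfloor-1,\qquad\Lambda=\log\bigl(2+1/(\theta\sigma)\bigr).$$

We will show that

$$N\le3/\theta\qquad\text{and}\qquad N=O(\sigma\Lambda).\tag{3}$$

For this we may assume $N\ge1$.

*Step 1: Epochs and blocks.* Let $M_i=3^{i(N+1)}$ for $0\le i\le T$, so that $M_T\le p$. The *scales* of epoch $i\in\{1,\dots,T\}$ are $k=3^bM_{i-1}$ for $0\le b<N$. Each satisfies $4k\le M_i$.

For $\kappa\in\{1/3,1,3,9,\dots\}$, let $I_\kappa$ be the set of integers in $(\kappa,3\kappa]$. Fix a scale $k$ of epoch $i$. For $\kappa\le k$, define

$$W_\kappa=\sum_{\ell\in I_\kappa}\ \max_{4k\le m\le M_i}u_m(\ell),\qquad V_\kappa=\sum_{\ell\in I_\kappa}\ \sum_{4k<m\le M_i}|u_m(\ell)-u_{m-1}(\ell)|.$$

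Also put $I_{1/9}=\emptyset$ and $W_{1/9}=0$. The middle half of a path of length $4k$ has lags $I_k$, so $W_k\ge\theta$. Choose $\kappa=\kappa(k)\le k$ to maximize $\kappa W_\kappa$. Then

$$W_\kappa\ge\theta k/\kappa\qquad\text{and}\qquad W_{\kappa/3}\le3W_\kappa.\tag{4}$$

Call $k$ *stable* if $V_\kappa\le W_\kappa/2$ for this $\kappa$.

*Step 2: Some epoch has only stable scales.* Suppose not. Choose an unstable scale $k$ in each epoch. We build one schedule, with $x=1$, that gains more than $1/56$ in each epoch.

Fix epoch $i$, and put $\kappa=\kappa(k)$ and $h=\lceil\kappa/2\rceil$. Assign the term $(m,\ell)$ of $V_\kappa$ to the impression $j=m-\ell+1$. Then $M_{i-1}\le k<j\le M_i$, and the term equals $|a_{m,j}-b_{m,j}|$.

Divide the impressions in $(M_{i-1},M_i]$ into groups according to the interval $(th,(t+1)h]$ that contains them. The groups in some residue class of $t$ modulo $7$ account for at least $V_\kappa/7$. For each group in that class, give duration $1/(4W_\kappa)$ to every phase $m\in(4k,M_i]$ with

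$$th+\lfloor\kappa\rfloor+1\le m\le(t+1)h+3\kappa-1.$$

Put the cutoff of each impression $j$ in the group at the end of phase $\min(j+3\kappa-1,M_i)$. Phases that are not selected in any epoch have duration zero. Impressions that are not selected have their cutoffs at the start of the schedule.

Consider a selected impression $j$. Since $6h\ge3\kappa$ and $j>M_{i-1}$, the only phases of positive duration between its arrival and its cutoff are those of its own group. In these phases its lags are distinct and lie between $\lfloor\kappa\rfloor+2-h$ and $3\kappa$. Hence they lie in $I_{\kappa/3}\cup I_\kappa$. By (4), the load of $j$ is at most $(W_{\kappa/3}+W_\kappa)/(4W_\kappa)\le1$.

These phases also include every term of $V_\kappa$ assigned to $j$. So the epoch gains at least $V_\kappa/(28W_\kappa)>1/56$. The total gain exceeds $T/56\ge8\sigma$, which contradicts Lemma 2.

*Step 3: Credit accumulates on one path.* Fix an epoch $i$ with only stable scales, and let $M=M_i$. Define

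$$\mu_\kappa=\sum_{\ell\in I_\kappa}u_M(\ell),\qquad\Psi_k=\sum_{\kappa\le k}\frac\kappa k\,\mu_\kappa.$$

For a scale $k$ of this epoch and $\kappa=\kappa(k)$, stability and (4) give $\mu_\kappa\ge W_\kappa-V_\kappa\ge\theta k/(2\kappa)$. Moreover $\sum_\kappa\mu_\kappa\le1$. So, with $k$ ranging over the scales of the epoch,

$$\Psi_k\ge\theta/2\quad\text{for every }k,\qquad\sum_k\Psi_k\le1+\tfrac13+\tfrac19+\dots=\tfrac32.\tag{5}$$

This proves $N\le3/\theta$.

*Step 4: The credit must change often with the lag.* Let $G=\lceil64\sigma\rceil$ and $g=\lfloor\Lambda\rfloor+1$. Suppose that $N\ge G(2g+1)$. Then the epoch contains $G$ disjoint runs of $2g+1$ consecutive scales. A run centered at $k$ goes from $k_-=3^{-g}k$ to $k_+=3^gk$ and covers the lags $(k_-,3k_+]$.

By (2), fewer than $32\sigma$ runs have total $\rho$-variation of $u_M$ above $1/2$ on their lags. So in at least $32\sigma$ runs, all values of $u_M$ are within a factor of $2$ of each other. In such a run, $\mu_\kappa\le2(\kappa/k_+)\mu_{k_+}$ for $k_-\le\kappa\le k_+$, because $|I_\kappa|=2\kappa$. Therefore

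$$\frac\theta2\le\Psi_k=3^{-g}\Psi_{k_-}+\sum_{k_-<\kappa\le k}\frac\kappa k\mu_\kappa\le3^{-g}\Psi_{k_-}+\frac94\,3^{-g}\Psi_{k_+}.$$

It follows that $\Psi_{k_-}+\Psi_{k_+}\ge\frac29\theta3^g$. Summing over these runs and using (5) gives $32\sigma\cdot\frac29\theta3^g\le\frac32$. Hence $3^g<1/(\theta\sigma)$, which contradicts $g>\Lambda$. So $N<G(2g+1)=O(\sigma\Lambda)$, and (3) is proved.

*Step 5: Conclusion.* Since $L<2T(N+2)$, (3) gives $L=O(\sigma/\theta)$ and $L=O(\sigma^2\Lambda)$. The first bound says that $\sigma=\Omega(\theta L)$.

For the second, put $z=L/\sigma^2$. Then $1/(\theta\sigma)=\sqrt{yz}$, so $z=O(\log(2+y)+\log(2+z))$. This forces $z=O(\log(2+y))$, that is, $\sigma=\Omega(\sqrt{L/\log(2+y)})$. Together with $\sigma\ge1$, these bounds give $\sigma=\Omega(\Phi)$. ∎

**Proof of Theorem 1(b).** Deleting an impression affects only its own user and advertiser. Let $x$ be its position.

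*The case $\theta>1/32$.* Use UNI. For $j\ne x$, apply Lemma 4 to the conversions after both $j$ and $x$. There $a_c=1/m$ and $b_c=1/(m-1)$, with $m\ge\max(j,2)$. So $b_c-a_c\le b_c/j$ and $b_c\le2/j$. The total distance is at most

$$r+\sum_{j\le p}\frac{2r+4}{j}=O(rL)=O(r\theta L).$$

*The rule for $\theta\le1/32$.* Take integers $B\ge2$ and $q\ge1$ with $16\theta Bq\le1$, and let $\lambda=B^q$. Write $\lfloor\ell\rfloor_B$ for the largest power of $B$ not exceeding $\ell$, and $K_j$ for the largest power of $\lambda$ not exceeding $j$. Define

$$d(j,\ell)=\begin{cases}\max(K_j,\lfloor\ell\rfloor_B)&\text{if }\ell\le\lambda K_j,\\ \ell&\text{if }\ell>\lambda K_j.\end{cases}$$

Position $j\ge2$ at lag $\ell$ receives credit $2\theta/d(j,\ell)$, and position $1$ receives the remainder. Note that $d$ is nondecreasing in $\ell$ and that $d(j,\ell)\le\max(j,\ell)\le m$.

We check that the remainder is large enough, by bounding the sum of $1/d$ along a path of length $m$.

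- Terms with $\ell>\lambda K_j$ have $\ell>j$. There are at most $m/2$ of them, each at most $2/m$.
- In every other term, $d$ is a power of $B$ with $\max(j,\ell)/\lambda<d\le m$. So $d\in(m/(2\lambda),m]$, an interval containing at most $q+1$ powers of $B$. A power $h$ occurs only for $\ell<Bh$, so it contributes at most $B$.

Positions $j\ge2$ therefore receive at most $2\theta(1+B(q+1))\le6\theta Bq\le1/2$ in total. So the rule is well defined, and every credit is at least $2\theta/m$.

*Its sensitivity.* We claim that

$$\sigma(p,r)\le4q+2\log_\lambda p+13.\tag{6}$$

Set aside the positions $1$, $2$ and $x$, and the positions that are powers of $\lambda$. Each contributes at most $2r$, for a total of at most $2r(3+\log_\lambda p)$.

Any other position $j>x$ keeps its lag and has $K_{j-1}=K_j$. Its credits do not change.

For any other position $j<x$, apply Lemma 4 to the conversions after $x$. If $j$ has lag $\ell$ in the original dataset, then

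$$a_c=2\theta/d(j,\ell),\qquad b_c=2\theta/d(j,\ell-1)\le v_{x-1}(j).$$

The terms $2\max_cb_c$ thus sum to at most $1$ over all such $j$. It remains to sum $b_c-a_c$ over all pairs $(j,c)$ with $c$ early for $j$. Note that $j+\ell>x$. The difference is nonzero in only two situations.

- **$\ell>\lambda K_j$.** Then $\ell>j$, so $\ell>x/2$ and $b_c-a_c=b_c/\ell\le2b_c/x$. Each $j$ contributes at most $2r/x$, for a total of at most $2r$.

- **$\ell=h$ is a power of $B$ with $K_j<h\le\lambda K_j$.** Then $b_c=2\theta B/h$. Also $x/(2\lambda)<h<\lambda x$, so at most $2q+1$ values of $h$ occur. Fix one. Each conversion appears in at most one pair with lag $h$. Let $(j^*,c^*)$ be the pair with the latest conversion. At every conversion in these pairs, $j^*$ has lag at most $h$, so it is offered at least $2\theta B/h$ in the dataset without $x$. Since $c^*$ is early for $j^*$, there are at most $rh/(2\theta B)$ pairs. They contribute at most $r$ in total.

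By Lemma 4, the positions $j<x$ contribute at most $2(2q+3)r+1$. This proves (6).

*Choice of parameters.* If $y\le2^{20}$, take $B=2$ and $q=\lfloor1/(32\theta)\rfloor$. Then (6) is $O(1+1/\theta+\theta L)$, and $1/\theta=y\theta L=O(\theta L)$.

If $y>2^{20}$, take $B=\lfloor y^{1/4}\rfloor$ and $q=\lceil\sqrt{L/\log B}\rceil\le2\sqrt L$. Then $16\theta Bq\le32y^{-1/4}\le1$. Now (6) is $O(1+\sqrt{L/\log B})$, and $\log B=\Theta(\log(2+y))$.

In both cases $\sigma(p,r)=O(\Phi)$. ∎

**Remark 1.** Consider the rule that spreads $2\theta$ uniformly and gives the rest to the first touch. Inequality (1) with $m_s=s+1$ gives $8\sigma\ge\sum_{m=3}^p1/m$ for every $\theta>0$ and $r\ge2$. So shrinking the middle share of this rule does not remove the factor $\log p$.

## 6 Discussion and Future Directions

For deterministic rules under impression-level post-attribution capping, the logarithmic lower bound of [4] is the optimal cost of a constant middle share $\theta\le1/2$. Smaller shares admit better rules, and Theorem 1 gives the full trade-off.

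*Scope of the lower bound.* The bound is worst-case and asymptotic. Its constants are small, and the hard datasets may contain many conversions. For non-positional rules, Lemma 1 may also need very large timestamps. The bound does not apply to pre-attribution enforcement, which is valid for every rule [4] but is not conservative.

*Other rules.* We have not determined the optimum for $\theta>1/2$, or for randomized rules whose middle share holds only in expectation. Theorem 1 applies to the impression-priority class of [4], but we do not give an exact validity criterion for that class.

## A Deferred Proofs

### A.1 Arbitrary Mechanisms

**Proof of Corollary 1.** The proof of Theorem 1(a) uses the events of a single, arbitrary user. So for each of $k=\lfloor1/\varepsilon\rfloor$ users, there are adjacent datasets whose attributed datasets are at distance at least $\Delta=\Omega(r\Phi)$. Order each pair so that the coordinates on which the first attributed dataset is larger account for at least $\Delta/2$. Let $Q$ be the union of these coordinates over all $k$ users.

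The union of the first datasets and the union of the second datasets differ in $k$ impressions. Their total kept credits on $Q$ differ by at least $k\Delta/2$. Suppose that a mechanism has error below $k\Delta/4$ with probability above $3/4$ on both. Applying the definition of DP $k$ times gives $3/4<e^{k\varepsilon}/4\le e/4$, which is false. ∎

### A.2 Positional Rules and Impression Adjacency

**Proof of Theorem 2.** Write $e_m(\ell)=\rho(u_m(\ell),u_{m-1}(\ell))$.

*Necessity of (i) and (ii).* Suppose that the rule is valid with constant $\sigma$. Then (1) and (2) hold for every $p$. Applying (1) to each residue class of $m$ modulo $\ell$ gives $\sum_{m>\ell}e_m(\ell)\le8\sigma\ell$. This proves (ii) for every $\ell$.

It follows that $u_m(\ell)$ is eventually zero or has a positive limit as $m\to\infty$. In either case it converges in the metric $\rho$, to a limit $u(\ell)$. By (2), $\sum_\ell\rho(u(\ell),u(\ell+1))\le16\sigma$. Since $\sum_\ell u(\ell)\le1$, the sequence $u(\ell)$ cannot have a positive limit. So $u(\ell)=0$ for all $\ell$ greater than some $K_1$.

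Call $(m,\ell)$ a *switch at position* $m-\ell+1$ if exactly one of $u_m(\ell)$ and $u_{m-1}(\ell)$ is zero. Each switch has $e_m(\ell)=1$. If switches occurred at arbitrarily large positions, we could choose an infinite sequence $(m_s,\ell_s)$ of them with $m_s-\ell_s+1>m_{s-1}$. This would violate (1). So all switches are at positions at most some $K_2$.

Let $K=\max(K_1,K_2,1)$, and suppose that $K<j\le m-K$. The lag $\ell=m-j+1$ exceeds $K_1$, so $u_{m'}(\ell)=0$ for all large $m'$. No pair $(m',\ell)$ with $m'>m$ is a switch. Hence $u_m(\ell)=0$, which proves (i). So far we have used only that the enforcement is conservative.

*Necessity of (iii).* By (ii), there are $j_0>K$ and $\gamma>0$ such that each coordinate of $z_j$ is either zero for all $j\ge j_0$ or at least $\gamma$ for all $j\ge j_0$.

Take any finite set of $r$-crossings $j>j_0$ that are congruent modulo $K$. For each one, with witness $n$, place $n_\ell$ conversions in phase $j+\ell-1$ for $\ell=1,\dots,K$. These ranges of phases are disjoint. Delete the first impression.

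By (i), impression $j$ is offered $n\cdot z_j$ in total in one dataset and $n\cdot z_{j-1}$ in the other. In one of them it keeps everything. In the other it loses a positive credit, whose counterpart in the first is at least $\gamma$. So each chosen crossing contributes at least $\gamma$ to the distance. This gives $X_r\le j_0+K\sigma r/\gamma$.

*Sufficiency.* Delete position $x$. The positions $j\le K+1$ and $x-K\le j\le x$ contribute at most $2r$ each. By (i), positions with $K+1<j<x-K$ receive nothing after $x$ in either dataset, so they contribute nothing.

Now let $j>\max(x,K+1)$. This impression is offered the coordinates of $z_j$ in one run and those of $z_{j-1}$ in the other. Let $E_j$ be the largest $\rho$-distance between corresponding coordinates. By (ii), $\sum_jE_j<\infty$.

While the two runs make the same decisions for $j$, their kept credits are at a distance $\delta\le2rE_j$. Each decision tests whether $n\cdot z\le r$, where $n$ counts, by lag, the kept conversions and the current one. So the runs can first disagree only if $j$ is an $r$-crossing. At that moment their remaining bounds are below $1$ and $1+\delta$. The total distance over all impressions is therefore at most

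$$(4K+4)r+4r\sum_jE_j+2X_r=O(r).$$

*Truncating enforcement.* This procedure is conservative, so (i) and (ii) are necessary. For sufficiency, only the positions $j>\max(x,K+1)$ need a new argument. View each credit as delivered at a constant rate over one unit of time. Until one run exhausts the bound of $j$, the distance is at most $2rE_j$. The other run then has at most $2rE_j$ left. So $j$ contributes at most $4rE_j$. ∎

**Proof of Example 1.** Conditions (i) and (ii) hold with $K=1$. Increasing $K$ only appends zeros to all but finitely many $z_j$, so it suffices to check (iii) for $K=1$.

Put $c=\min(\alpha,1-\alpha)$ and $\delta_r=\min_{n\ge1}|\alpha-r/n|>0$. The numbers $w_j$ and $w_{j-1}$ lie on opposite sides of $\alpha$. So $j\ge3$ is an $r$-crossing if $cj^{-s}>\delta_r$, and it is not one if $c(j-1)^{-s}<\delta_r$. Hence $X_r=(c/\delta_r)^{1/s}+O(1)$, and (iii) is equivalent to $\inf_rr^s\delta_r>0$.

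Only fractions $r/n$ within $\alpha/2$ of $\alpha$ can make either infimum vanish, and these have $r=\Theta(n)$. So this condition is equivalent to the stated one. ∎

### A.3 Positional Rules and User × Publisher × Advertiser Adjacency

**Proof of Theorem 3.** Deleting a scope affects only its own user and advertiser. In each dataset, at most $P$ scopes of that pair receive credit, so the distance is at most $2Pr$. If only the first $K$ positions are ever credited, then at most $K$ scopes receive credit, and the distance is at most $2Kr$.

Now suppose that arbitrarily large positions are credited. Use one user, one advertiser, a filler publisher, a publisher $Z$, and $P-2$ test publishers. We build a dataset $\mathcal D$ in stages, one for each test publisher. Let $\mathcal D'$ be $\mathcal D$ without the impressions of $Z$.

Suppose that $\mathcal D'$ currently has $n$ impressions. Choose $j>n$ and $m\ge j$ with $a=v_m(j)>0$. Append filler impressions and one impression of the test publisher, so that $\mathcal D'$ has $m$ impressions and the test impression is in position $j$.

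Let $H=\lceil2/a\rceil$. Insert $h$ impressions of $Z$ just before the test impression and $H-h$ just after it. As $h$ ranges over $0,\dots,H$, the path length in $\mathcal D$ stays the same, while the test impression takes $H+1$ different positions. So for some $h$, its credit in $\mathcal D$ is at most $a/2$. Fix this $h$ and append $\lfloor r/a\rfloor$ conversions.

The test publisher has received no earlier credit, so both runs keep all of these credits. It contributes at least $\lfloor r/a\rfloor\cdot a/2\ge r/4$ to the distance. Summing over the stages gives $(P-2)r/4$. ∎

**Remark 2.** The last computation also gives the time-decay entry of Table 1. This rule weights an impression in proportion to $2^{-t/t_{1/2}}$, where $t$ is its age. Space $p$ impressions at least one half-life $t_{1/2}$ apart, and follow them by sufficiently many conversions. The last impression then holds at least half of the credit, so deleting it at least doubles every other credit. Each of the other impressions contributes at least $r/4$. Hence $(p-1)/4\le\sigma(p,r)\le2p$.
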